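# Scaling algorithms for optimizing arbitrary functions over finite sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to an augmentation oracle are needed to minimize an arbitrary function over a finite set $S\subset\mathbb R^n$, when the oracle accepts all linear perturbations of that function. If $S$ is the vertex set of a polytope, Chubanov's scaling algorithm makes $O(\kappa\log(\kappa R))$ calls, where $\kappa$ is a condition number and $R$ is the ratio of the initial to the final error. Assuming that bounds on the geometric parameters are given, we improve this theorem in two ways.

First, we extend $\kappa$ to all finite sets and prove the deterministic bound $O(\kappa\log R)$. For any set of integer vectors with $0\le x\le u$ this is $O(\|u\|_2^2\log R)$, which answers a question of Chubanov.

Second, we give a randomized algorithm, successful with probability at least $1/2$, whose dependence on $R$ is doubly logarithmic. On vertex sets in suitable coordinates it makes $\min\{n\kappa,\sqrt{n\kappa\log R}\}$ calls, up to factors polylogarithmic in $n$, $\kappa$ and $\log R$. On general finite sets a term nearly linear in $\kappa$ is added. We show that the terms $\sqrt{n\kappa}$ and $\kappa$, and the use of randomness, are necessary in the worst case.

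**Keywords** Nonlinear optimization · Integer optimization · Augmentation oracle · Scaling · Randomized algorithms

## 1 Introduction and statement of the main result

The subject of this paper is the problem

$$\min\{f(x):x\in S\},\tag{1.1}$$

in which $S\subset\mathbb R^n$ is finite, $|S|\ge2$, and $f$ is any real function on $S$. We write $OPT$ for the minimum and call $x\in S$ *$\varepsilon$-approximate* if $f(x)\le OPT+\varepsilon$. The input includes a point $x^0\in S$, a bound $\Delta\ge f(x^0)-OPT$, and an accuracy $0<\varepsilon\le\Delta/2$. Put $R=\Delta/\varepsilon$.

We use the oracle model of Chubanov [5]. A call to the *augmentation oracle* specifies a point $y\in S$ and a function $g$ that is the sum of $f$ and an affine function. The oracle returns some $x\in S$ with $g(x)<g(y)$, or confirms that none exists. Positive multiples of such functions $g$ can clearly be handled as well.

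An algorithm never sees a value of $f$. The only points it can query or output are $x^0$ and those returned by the oracle. Its *oracle time* is the number of calls. We allow exact real arithmetic and, in randomized algorithms, Gaussian sampling. The function $f$ is fixed in advance, but the oracle may choose among the better points with full knowledge of the algorithm's random choices.

The algorithm of [5] uses a vector $c_y$ for each $y\in S$, computable from $y$. For some numbers $0<\mu\le\mu^+$, these vectors satisfy

$$c_y^T(x-y)\le\mu^+\qquad\text{for all }x,y\in S,\tag{1.2}$$

$$c_y^T(x-y)\ge\mu\qquad\text{for all distinct }x,y\in S.\tag{1.3}$$

We call such a family *exposing* and write $\kappa=\mu^+/\mu$. The main theorem of [5] (Theorem 2.1 there) bounds the oracle time needed to find an optimal solution by

$$O(\kappa\log(\kappa R)),\tag{1.4}$$

where $\varepsilon$ is taken smaller than every gap between distinct values of $f$.

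An exposing family exists only if $S$ is the vertex set of a polytope. Chubanov therefore asked [5, Section 1] whether, for an arbitrary set of integer vectors with $0\le x\le u$, an $\varepsilon$-approximate solution can be found in pseudopolynomial oracle time.

We require (1.3) only on average along cycles. A family satisfying (1.2) is *admissible* if

$$\sum_{i=1}^k c_{y^i}^T(y^{i+1}-y^i)\ge k\mu\tag{1.5}$$

for all $k\ge2$ and all distinct $y^1,\dots,y^k\in S$, where $y^{k+1}=y^1$. Every exposing family is admissible. Moreover, every finite set has an admissible family: if $c_y=c-2y$ for a fixed vector $c$, the sum in (1.5) equals $\sum_i\|y^{i+1}-y^i\|_2^2$.

The randomized bounds involve the Gaussian width $w(X)=\mathbb E\max_{x\in X}\xi^Tx$, where $\xi$ is a standard Gaussian vector. Given numbers $a\ge w(S)$ and $b\ge w(\{c_y:y\in S\})$, let

$$K=2+\frac{ab+\mu^+}{\mu},\qquad L=\ln(KR).$$

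**Theorem 1.1** *Let an admissible family and the numbers $\mu,\mu^+,a,b,\Delta,\varepsilon$ be given.*

*(i) A deterministic algorithm finds an $\varepsilon$-approximate solution in oracle time at most $(3\kappa+1)\lceil\log_2R\rceil$.*

*(ii) If the family is exposing, a randomized algorithm finds such a solution with probability at least $1/2$ in oracle time*

$$O\big(\min\{K,\sqrt{KL}\}\,\log(KL)\big).\tag{1.6}$$

*(iii) For any admissible family, the conclusion of (ii) holds with $O(\kappa\log K)$ added to (1.6).*

After a change of coordinates that does not depend on $f$, one can take $K=O(\kappa n\log 2n)$; see Section 6. Up to logarithmic factors, part (ii) thus replaces $\kappa\log R$ in (1.4) by $\min\{n\kappa,\sqrt{n\kappa\log R}\}$. This is smaller whenever $\kappa\log R$ exceeds $n$. Exact solutions are discussed at the end of Section 4.

The following cases need no change of coordinates. In the second row, $\nu$ bounds the ratio of any two positive entries of vertices. The last column omits factors polylogarithmic in $n$, $\kappa$ and $\log R$.

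| Feasible set | Bound of [5] | Deterministic bound | Randomized bound |
|---|---|---|---|
| 0–1 vectors with at most $m$ ones | $m\log(mR)$ | $m\log R$ | $\min\{m^2,m\sqrt{\log R}\}$ |
| Vertices of a standard-form polytope with $m$ equations | $m\nu\log(m\nu R)$ | $m\nu\log R$ | $\min\{m^2\nu,m\sqrt{\nu\log R}\}$ |
| Any subset of $\{0,\dots,k\}^n$ | open | $nk^2\log R$ | $nk^2+\min\{n^2k^2,nk\sqrt{\log R}\}$ |

Most earlier work on this kind of oracle concerns a known linear objective. Bit scaling is due to Schulz, Weismantel and Ziegler [18], and geometric scaling to Schulz and Weismantel [17]. Le Bodic et al. [13] sharpened the analysis of geometric scaling. Deza and Pokutta [10] recently bounded the number of its augmentations on binary sets by $O(n^2\log n)$. Pseudopolynomial bounds for linear integer problems appear in [6, 8, 9]. These results rely on linearity, for example to round the coefficients of the objective. For arbitrary functions in the present model, we know of no earlier improvement of (1.4).

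Several of our ingredients have precedents.

- The choice $c_y=c-2y$ linearizes a concave quadratic, as in difference-of-convex programming [15]. Dillon and Varadarajan [11] use the squared norm in a related way to count the convex layers of a grid.
- Passing through the optimum of a random linear function is a device from the shadow simplex method [7]. Square-root bounds for that method were obtained in [1, 2], and [1] works with the mean width. Following a path of linear objectives by optimality tests goes back at least to [6].
- Lemma 3.1 is an isolation lemma in the spirit of [14].
- The $O(K)$ part of Lemma 3.2 is analogous to the bound of Beier et al. [3] on the number of Pareto optima for one arbitrary and one random linear objective. Its square-root part resembles the count of cooling steps in [19].

An additional difficulty here is that the oracle may return points that are optimal for none of the objectives we use. We therefore count all *nearly* optimal points. The main idea is that shifting the Gaussian vector along $c_z$ turns a nearly optimal point $z$ into an optimum with a definite margin.

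## 2 Scaling algorithm for arbitrary finite sets

Fix an admissible family. For a function $g$ on a finite set, let $\operatorname{osc}g=\max g-\min g$.

**Lemma 2.1** *There is a function $\psi:S\to\mathbb R$ such that*

$$c_y^T(x-y)\ge\mu+\psi(x)-\psi(y)\qquad\text{for all distinct }x,y\in S.\tag{2.1}$$

*Moreover, $\operatorname{osc}\psi\le\mu^+$, and $|c_y^T(x-y)|\le\mu^+$ for all $x,y\in S$.*

*Proof* In the complete digraph on $S$, give the arc $(y,x)$ the length $c_y^T(x-y)-\mu$. By (1.5), no cycle has negative length. Let $\psi(x)$ be the least length of a walk ending at $x$, the empty walk included. Appending an arc to a walk gives (2.1).

By (1.2) and (2.1), $\psi(x)-\psi(y)\le\mu^+$ for all $x,y$. Substituting the reverse inequality into (2.1) gives $c_y^T(x-y)\ge-\mu^+$. ∎

The following *scaling algorithm* uses the same form of perturbation as [5]. The function $\psi$ appears only in its analysis.

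**Input:** An admissible family, $\mu^+$, $x^0$, $\Delta$ and $\varepsilon$.
**Output:** An $\varepsilon$-approximate solution.

1. Put $y:=x^0$ and $E:=\Delta$.
2. If $E\le\varepsilon$, return $y$. Otherwise put $\delta:=E/(2\mu^+)$.
3. Call the oracle at $y$ for the function $f(x)+\delta c_y^T(x-y)$. If it returns a point, replace $y$ by that point and repeat Step 3.
4. Put $E:=E/2$ and go to Step 2.

*Proof of Theorem 1.1(i)* We first check that $f(y)\le OPT+E$ at every execution of Step 2. This holds initially. When Step 3 ends, comparison with an optimal solution $x^*$ gives

$$f(y)\le f(x^*)+\delta c_y^T(x^*-y)\le OPT+E/2,$$

so the inequality is preserved.

If a call in Step 3 returns $x$, then (2.1) gives

$$f(x)+\delta\psi(x)<f(y)+\delta\psi(y)-\delta\mu.$$

Just after Step 2, the value of $f+\delta\psi$ at $y$ exceeds its minimum by at most $E+\delta\mu^+=3\delta\mu^+$. Hence at most $3\kappa+1$ calls are made for each value of $\delta$. There are $\lceil\log_2R\rceil$ such values. ∎

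**Remark.** The value of $f$ may increase in Step 3, and some such freedom is necessary. Black [4] constructs lattice polytopes in $[0,3]^{6d}$ with monotone diameter at least $2^d-1$. If the oracle returns adjacent vertices, a method that only follows steps decreasing $f$ can need exponentially many calls on these polytopes.

## 3 Gaussian perturbations

By (1.5), the vectors $c_y$ are not all equal, so $b>0$. Note also that $K\ge3$. Put

$$\tau=\frac{\mu}{20b},\qquad \rho=\frac{40K\mu}{b}=800K\tau .$$

Since $K\mu\ge ab$, we have $\rho\ge40a$.

It is convenient to center the family. Let $v_z=c_z-c_{x^0}$ and $\chi(x)=\psi(x)-c_{x^0}^Tx$. Lemma 2.1 gives

$$v_z^T(x-z)\ge\mu+\chi(x)-\chi(z)\qquad(x\ne z),\tag{3.1}$$

$$\operatorname{osc}\chi\le3\mu^+,\qquad \operatorname{osc}_{x\in S}v_z^Tx\le4\mu^+.\tag{3.2}$$

Let $Y(\xi)=\max_{z\in S}v_z^T\xi$. Then $Y\ge0$ and $\mathbb EY\le b$. Since $Y(\xi)\ge\max\{0,v_z^T\xi\}$, taking expectations gives $\|v_z\|_2\le\sqrt{2\pi}\,b$. Thus, for $\lambda>0$, the standard Gaussian density $\varphi$ satisfies

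$$\varphi(\xi+\lambda v_z)\ge\varphi(\xi)\exp\big(-\lambda Y(\xi)-\pi\lambda^2b^2\big).\tag{3.3}$$

We write $\mathbb P$ for the standard Gaussian measure. By Markov's inequality, the set

$$\Omega=\{\xi:\ Y(\xi)\le20b,\ \operatorname{osc}_{x\in S}\xi^Tx\le\rho\}$$

has measure at least $1-1/20-2a/\rho\ge9/10$.

Call a function *$\eta$-isolated* if it has a minimizer whose value is more than $\eta$ below the value at every other point.

**Lemma 3.1** *Fix a nonempty set $T\subseteq S$, a function $H:T\to\mathbb R$ and $\eta>0$. Then $\xi^Tx+H(x)$ is $\eta$-isolated on $T$ with probability at least $1-3\eta/(20\tau)$.*

*Proof* Let $\lambda=\eta/\mu$. The claimed bound equals $1-3\lambda b$, so we may assume $\lambda b\le1/3$.

Let $B_z$ be the set of all $\xi$ for which $z$ is the unique minimizer of $\xi^Tx+H(x)+\lambda\chi(x)$ on $T$. These sets partition $\mathbb R^n$ up to a null set. If $\xi\in B_z$ and $x\in T\setminus\{z\}$, then (3.1) gives

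$$(\xi+\lambda v_z)^T(x-z)+H(x)-H(z)>\lambda\mu=\eta.$$

So every vector in $B_z+\lambda v_z$ yields an $\eta$-isolated function with minimizer $z$. In particular, these translated sets are disjoint. By (3.3), their total measure is at least

$$\mathbb E\exp(-\lambda Y-\pi\lambda^2b^2)\ge1-\lambda b-\pi\lambda^2b^2\ge1-3\lambda b.\qquad∎$$

Now fix a nonempty set $T\subseteq S$ and functions $h,q:T\to\mathbb R$, all independent of $\xi$, with $\operatorname{osc}h\le2\rho$. No bound on $q$ is assumed. For $t>0$ define

$$p(x)=\xi^Tx+h(x),\qquad F_t(x)=p(x)+tq(x).\tag{3.4}$$

**Lemma 3.2** *Let $0<t'\le t''$ and $\ell\ge\ln(t''/t')$. Let $N(\xi)$ be the number of points $z\in T$ such that*

$$F_t(z)\le\min_TF_t+\tau\qquad\text{for some }t\in[t',t''].\tag{3.5}$$

*Then $\mathbb E[N\mathbf 1_\Omega]\le8M$, where $M=1+\min\{3200K,\ 40\sqrt{K\ell}\}$.*

*Proof* Let $\lambda=2\tau/\mu=1/(10b)$. Let $A_z$ be the closed set of all $\xi\in\Omega$ for which (3.5) holds. Since $e^{2+\pi/100}<8$, inequality (3.3) gives

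$$\mathbb E[N\mathbf 1_\Omega]=\sum_{z\in T}\mathbb P(A_z)\le8\sum_{z\in T}\mathbb P(A_z+\lambda v_z).$$

It suffices to show that no vector $\zeta$ lies in more than $M$ of the sets $A_z+\lambda v_z$.

Suppose that $\zeta$ lies in the sets belonging to distinct points $z_1,\dots,z_k$, where $k\ge2$. Define

$$P(x)=\zeta^Tx+h(x)-\lambda\chi(x)\qquad(x\in T).$$

We have $\zeta-\lambda v_{z_1}\in\Omega$ and $\lambda\mu^+\le\rho/400$. So (3.2) gives

$$\operatorname{osc}P\le\rho+4\lambda\mu^++2\rho+3\lambda\mu^+\le4\rho.$$

For each $i$, choose $\sigma_i\in[t',t'']$ such that (3.5) holds with $z=z_i$, $\xi=\zeta-\lambda v_{z_i}$ and $t=\sigma_i$. By (3.1), every $x\in T\setminus\{z_i\}$ satisfies

$$P(x)+\sigma_iq(x)-P(z_i)-\sigma_iq(z_i)\ge-\tau+\lambda\mu=\tau.\tag{3.6}$$

Number the points so that $\sigma_1\le\dots\le\sigma_k$. For $i<k$ put

$$s_i=P(z_{i+1})-P(z_i),\qquad e_i=q(z_i)-q(z_{i+1}).$$

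Applying (3.6) with the indices $i$ and $i+1$ gives

$$\sigma_ie_i\le s_i-\tau,\qquad \sigma_{i+1}e_i\ge s_i+\tau.$$

Subtracting shows that $e_i>0$, and hence $s_i>\tau$. Therefore

$$\ln\frac{\sigma_{i+1}}{\sigma_i}\ge\ln\frac{s_i+\tau}{s_i-\tau}\ge\frac{2\tau}{s_i}.$$

Summing over $i$, we obtain

$$\sum_{i<k}s_i\le4\rho,\qquad \sum_{i<k}\frac1{s_i}\le\frac{\ell}{2\tau}.$$

The first inequality and $s_i>\tau$ give $k-1\le4\rho/\tau=3200K$. The two inequalities together give, by Cauchy–Schwarz, $(k-1)^2\le2\rho\ell/\tau=1600K\ell$. Thus $k\le M$. ∎

## 4 Randomized scaling algorithm

The randomized algorithm changes the scaling parameter in very small steps. It uses bisection to skip the steps at which the current point stays optimal.

Keep the notation (3.4), and let $\theta=\tau/(3\rho)=1/(2400K)$. Fix $t_0>0$, a ratio $r\in\{1-\theta,1+\theta\}$ and an integer $J\ge1$, all independent of $\xi$. Put

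$$t_j=t_0r^{-j},\qquad G_j=F_{t_j}\qquad(0\le j\le J).$$

Suppose that an augmentation oracle over $T$ is available for these functions. The *tracking procedure* is as follows.

**Input:** A minimizer $y$ of $G_0$.
**Output:** A minimizer of $G_J$.

1. Put $j:=0$.
2. By bisection, find the largest $i\in\{j,\dots,J\}$ such that $y$ minimizes $G_i$. Discard any points returned during this search. If $i=J$, return $y$.
3. Put $j:=i+1$. Call the oracle for $G_j$ at $y$ and replace $y$ by the returned point, until the oracle confirms optimality. Go to Step 2.

Bisection is valid because the values of $t$ for which a given point minimizes $F_t$ form an interval.

**Lemma 4.1** *Let $\ell\ge\max\{1,|\ln(t_J/t_0)|\}$. For all $\xi\in\Omega$ outside a set of measure at most $1/10$, and for every behavior of the oracle, the tracking procedure runs in oracle time*

$$O\big(\min\{K,\sqrt{K\ell}\}\,\log(K\ell)\big).$$

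*Proof* Let $\eta=\tau/(3(J+1))$. By Lemma 3.1, all the functions $G_0,\dots,G_J$ are $\eta$-isolated, except with probability at most $1/20$. Let $N$ be the count of Lemma 3.2 for the interval with endpoints $t_0$ and $t_J$. By Markov's inequality, the part of $\Omega$ where $N>160M$ has measure at most $1/20$.

Fix $\xi\in\Omega$ outside both exceptional sets, and let $y_j$ be the unique minimizer of $G_j$.

By the interval property, different executions of Step 2 have different points $y$. Each of these points is counted by $N$. So the bisections and the confirming calls in Step 3 take $O(N\log(J+1))$ calls in total.

It remains to count the calls in Step 3 that return a point. Say that $z$ *overtakes at* $j<J$ if $G_{j+1}(z)<G_{j+1}(y_j)$. The points returned while Step 3 minimizes $G_{j+1}$ are distinct, and all of them overtake at $j$. It therefore suffices to count the pairs $(z,j)$ such that $z$ overtakes at $j$.

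Put $\bar p=(1-r)p$. Then $\operatorname{osc}\bar p\le3\theta\rho=\tau$, and

$$rG_{j+1}=G_j-\bar p,\qquad r^2G_{j+2}=G_j-(1+r)\bar p.\tag{4.1}$$

Fix $z$ and let $d_j=\bar p(z)-\bar p(y_j)$. The first identity in (4.1) gives

$$0\le G_j(y_{j+1})-G_j(y_j)\le\bar p(y_{j+1})-\bar p(y_j),$$

so the sequence $d_j$ is nonincreasing.

Suppose that $z$ overtakes at $j$. Then $z\ne y_j$, and the same identity yields

$$\eta<G_j(z)-G_j(y_j)<d_j\le\tau.\tag{4.2}$$

In particular, $z$ is counted by $N$. If $j+2\le J$, the second identity in (4.1) and the optimality of $y_{j+2}$ give

$$(1+r)d_{j+2}\le G_j(z)-G_j(y_{j+2})\le G_j(z)-G_j(y_j)<d_j.$$

Hence $d_{j+2}<\frac23d_j$.

Now let $j_1<j_2<\cdots$ be the indices at which $z$ overtakes. By monotonicity, $d_{j_{i+2}}<\frac23d_{j_i}$. By (4.2), all the values $d_{j_i}$ lie in $(\eta,\tau]$. So there are at most $2+2\log_{3/2}(\tau/\eta)=O(\log(J+1))$ such indices.

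The total number of calls is thus $O(N\log(J+1))$. Since $N\le160M$ and $J\le2\ell/\theta=4800K\ell$, the lemma follows. ∎

We can now state the *randomized scaling algorithm*.

**Input:** The data of Theorem 1.1.
**Output:** A point that is $\varepsilon$-approximate with probability at least $1/2$.

1. Draw a standard Gaussian vector $\xi$. Let $h_0(x)=\rho(f(x)-f(x^0))/\Delta$ and $p_0(x)=\xi^Tx+h_0(x)$.
2. Starting at $x^0$, do one of the following.
   - (a) If the family is known to be exposing, run the tracking procedure with $h=h_0$, $q(x)=c_{x^0}^T(x-x^0)$, $t_0=2\rho/\mu$ and $r=1+\theta$. Take the least $J$ with $t_J\le\tau/(3\mu^+)$.
   - (b) Otherwise, apply the algorithm of Section 2 to $p_0$, with initial error bound $2\rho$ and accuracy $\tau/3$.
3. From the point obtained, run the tracking procedure with $h=0$, $q=f$, $t_0=\rho/\Delta$ and $r=1-\theta$. Take the least $J$ with $t_J\ge\rho/\varepsilon$. Return the result.

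Every function passed to the oracle is a positive multiple of $f$ plus an affine function, so no value of $f$ is needed. If the number of calls would exceed the bound proved below, the algorithm stops and returns its current point.

*Proof of Theorem 1.1(ii) and (iii)* Assume that $\xi\in\Omega$. Since $h_0\ge-\rho$ and $h_0(x^0)=0$, we have

$$p_0(x^0)\le\min_Sp_0+2\rho.\tag{4.3}$$

We first show that Step 2 minimizes $p_0$ to within $\tau/3$.

For Step 2(b), this follows from (4.3) and part (i). That step takes $O(\kappa\log(6\rho/\tau))=O(\kappa\log K)$ calls.

In Step 2(a), we have $q(x^0)=0$ and $\mu\le q(x)\le\mu^+$ for $x\ne x^0$. By (4.3), $x^0$ minimizes $G_0$, as the tracking procedure requires. The output minimizes $p_0+t_Jq$ over $S$. Since $0\le t_Jq\le\tau/3$, it minimizes $p_0$ to within $\tau/3$.

To bound the cost of Step 2(a), consider the set

$$T=\{x\in S:h_0(x)\le\rho\}.$$

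It does not depend on $\xi$, and $\operatorname{osc}_Th_0\le2\rho$. We claim that the run stays in $T$.

Every call is made at a point $y$ and for a function $G_j$ with $G_j(y)\le G_j(x^0)$. Indeed, this holds initially and is preserved when $y$ is improved. It is also preserved when $j$ increases, because $t_j$ decreases and $q(y)\ge0=q(x^0)$. On the other hand, $G_j(x)\le G_j(x^0)$ implies $p_0(x)\le p_0(x^0)$, and hence

$$h_0(x)\le\xi^T(x^0-x)\le\rho.$$

So all queried and returned points lie in $T$, and the run is also a valid run over $T$. Since $t_0/t_J\le9600K\kappa$, Lemma 4.1 applies with $\ell=O(\log K)=O(L)$. Outside its exceptional set, the cost of Step 2(a) is bounded by (1.6).

By Lemma 3.1, $p_0$ is $(\tau/3)$-isolated on $S$, except with probability at most $1/20$. When it is, Step 2 ends at the exact minimizer of $p_0$.

In Step 3, the function $G_0$ differs from $p_0$ by a constant, so the tracking procedure starts correctly. Here $t_J/t_0\le2R$, and Lemma 4.1 applies with $T=S$ and $\ell=L$. The output $y$ minimizes $\xi^Tx+t_Jf(x)$. For an optimal solution $x^*$ we therefore get

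$$f(y)-OPT\le\frac{\xi^T(x^*-y)}{t_J}\le\frac{\rho}{t_J}\le\varepsilon.$$

We have excluded the complement of $\Omega$, at most two exceptional sets from Lemma 4.1, and one from Lemma 3.1. Their total measure is at most $\frac1{10}+\frac2{10}+\frac1{20}<\frac12$. ∎

**Remark (exact solutions).** Let $\gamma>0$ be smaller than every gap between distinct values of $f$. A $\gamma$-approximate solution is optimal, and one call tests optimality. Independent repetitions with $\varepsilon\le\gamma$ therefore find an optimal solution within the same bounds in expectation.

The numbers $\Delta$ and $\gamma$ need not be known. Let $B(Q)$ be the call bound for $\Delta=Q$ and $\varepsilon=1/Q$. For $i=1,2,\dots$, take the largest integer $Q\ge2$ with $B(Q)\le2^i$, if there is one. Run the algorithm twice with at most $2^i$ calls each, and test both outputs. Once $Q$ reaches

$$Q^*=\big\lceil\max\{2,\ f(x^0)-OPT,\ 1/\gamma\}\big\rceil,$$

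each round succeeds with probability at least $3/4$. The expected oracle time is thus $O(B(Q^*))$.

## 5 Scaling algorithms for integer and binary optimization

Part (i) of the next theorem answers the question raised in [5].

**Theorem 5.1** *Let $S$ be any set of integer vectors with $0\le x\le u$, where the integer vector $u$ is given. Put $U=1+\|u\|_1$ and $\Lambda=\ln(UR)$.*

*(i) The scaling algorithm finds an $\varepsilon$-approximate solution with at most $(3\|u\|_2^2+1)\lceil\log_2R\rceil$ calls.*

*(ii) The randomized scaling algorithm finds one with probability at least $1/2$ in oracle time*

$$O\big(\|u\|_2^2\log U+\min\{U^2,U\sqrt\Lambda\}\log(U\Lambda)\big).$$

*Proof* Take $c_y=u-2y$. The sum in (1.5) equals $\sum_i\|y^{i+1}-y^i\|_2^2\ge k$, so we can take $\mu=1$. Both $c_y$ and $x-y$ lie in the box $[-u,u]$, so we can take $\mu^+=\|u\|_2^2$.

This box also contains $S$, and its Gaussian width is at most $\|u\|_1$. With $a=b=\|u\|_1$ we get $K=O(U^2)$. Now apply Theorem 1.1(i) and (iii). ∎

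For $1\le m\le n$, let $Z_m$ be the set of 0–1 vectors with at most $m$ ones. We have $|Z_m|\le(en/m)^m$. The standard bound $w(X)\le\sqrt{2\ln|X|}\,\max_{x\in X}\|x\|_2$ gives

$$w(Z_m)\le\omega:=m\sqrt{2\ln(en/m)}.\tag{5.1}$$

**Theorem 5.2** *If $S\subseteq Z_m$, then Theorem 1.1(ii) holds with $K=O(m^2\log(2n/m))$. In particular, for every set of 0–1 vectors the randomized scaling algorithm runs in oracle time*

$$O\Big(\min\big\{n^2,\ n\sqrt{\log(2nR)}\big\}\,\log(2n\log_2R)\Big).$$

*Proof* Take $c_y=\mathbf 1-2y$. Then $c_y^T(x-y)=\|x-y\|_1$, so the family is exposing with $\mu=1$ and $\mu^+=2m$. Gaussian width is unchanged by translation and by the map $x\mapsto-x$. By (5.1), we can take $a=\omega$ and $b=2\omega$. The last assertion is the case $m=n$. ∎

## 6 Optimization over vertex sets of polytopes

We first bound $K$ in terms of $\kappa$ and the dimension. We use the following theorem, which combines results of Figiel and Tomczak-Jaegermann [12] and of Pisier; see [16, Chapters 2 and 3]. For every origin-symmetric convex body $D\subset\mathbb R^d$, with polar $D^\circ$, there is an invertible matrix $W$ such that

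$$w(WD)\,w(W^{-T}D^\circ)\le Cd\log(2d),\tag{6.1}$$

where $C$ is an absolute constant.

**Theorem 6.1** *For every admissible family there are coordinates, depending only on $S$, in which $\mu$ and $\mu^+$ are unchanged and one can take $K=O(\kappa n\log2n)$.*

*Proof* Translate $S$ so that it contains the origin, and identify its linear span with $\mathbb R^d$. Project the vectors $c_y$ orthogonally onto this span. The numbers $c_y^T(x-y)$ do not change.

Let $D=\operatorname{conv}(S-S)$. Then $S\subseteq D$, and Lemma 2.1 gives $c_y\in2\mu^+D^\circ$. Take $W$ as in (6.1), and replace $x$ by $Wx$ and $c_y$ by $W^{-T}c_y$. Again the numbers $c_y^T(x-y)$ do not change. With $a=w(WD)$ and $b=2\mu^+w(W^{-T}D^\circ)$, we have $ab\le2C\mu^+d\log(2d)$. ∎

To use Theorem 6.1, the algorithm must be given these coordinates together with the family. For the polytopes treated in [5, Section 5], the original coordinates suffice.

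**Theorem 6.2** *Let $S$ be the vertex set of a polytope defined by $x\ge0$ and $m\le n$ linear equations. Suppose that all positive entries of its vertices lie in a given interval $[\alpha,\beta]$ with $\alpha>0$. Then Theorem 1.1(ii) holds, for every $f$, with*

$$K=O\Big(m^2\,\frac\beta\alpha\,\log\frac{2n}m\Big).$$

*Proof* As in [5], let $c_y$ be the characteristic vector of the zero entries of $y$. A vertex has at most $m$ positive entries, and it is the only point of the polytope that vanishes at all its zero entries. So the family is exposing with $\mu=\alpha$ and $\mu^+=m\beta$.

Moreover, $S\subseteq\beta\operatorname{conv}Z_m$ and $\mathbf 1-c_y\in Z_m$. By (5.1), we can take $a=\beta\omega$ and $b=\omega$. ∎

## 7 Lower bounds

The bounds of this section refer to the model of Section 1. In particular, an algorithm can use only the *known* points, that is, $x^0$ and the points already returned.

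**Theorem 7.1** *For every $S$ and $x^0$, a deterministic algorithm that finds an $\varepsilon$-approximate solution whenever $f(x^0)-OPT\le\Delta$ makes at least $\min\{|S|-1,\log_2R\}$ calls in the worst case.*

*Proof* An adversary fixes $f$ on the known points and maintains numbers $f^-<f^+$. Here $f^+$ is the least value fixed so far. The invariant is that all previous answers are correct whenever the remaining values are at least $f^-$. Initially $f(x^0)=f^+=\Delta$ and $f^-=0$.

Consider a call at $y$ for $f(x)+c^Tx$, and let $\bar f=(f^-+f^+)/2$.

- If some known point is better than $y$, return it.
- Otherwise, if some unknown point $x$ satisfies $\bar f+c^Tx<f(y)+c^Ty$, put $f(x):=\bar f$ and $f^+:=\bar f$, and return $x$.
- Otherwise, put $f^-:=\bar f$ and declare $y$ optimal.

The invariant is preserved, and $f^+-f^-$ is at most halved. After fewer than $\min\{|S|-1,\log_2R\}$ calls, some point is still unknown and $f^+-f^->\varepsilon$. Give all unknown points the value $f^-$. Then no known point is $\varepsilon$-approximate. ∎

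For example, take $S=\{0,1\}^n$ and $\log_2R=2^n$. Deterministic algorithms need $2^n-1$ calls, whereas Theorem 5.2 gives $O(n^3)$.

The next two bounds apply to every successful run of any algorithm, randomized or not.

**Theorem 7.2** *For all even $n,k\ge2$, there is an instance in $\mathbb R^n$ with an exposing family, $\kappa=nk^2/2$ and $R=\kappa/2$, for which some oracle forces at least $\sqrt{n\kappa/8}$ calls.*

*Proof* Let $S=\{(i,i^2):i=0,\dots,k\}^{n/2}$. To a block $(i,i^2)$ of $y$, assign the block $(-2i,1)$ of $c_y$. If the corresponding block of $x$ is $(j,j^2)$, it contributes $(j-i)^2$ to $c_y^T(x-y)$. So the family is exposing with $\mu=1$ and $\mu^+=nk^2/2$.

Let $f$ be the linear function that sums $j^2-kj$ over the blocks. Take $x^0=0$, $\Delta=nk^2/8$ and $\varepsilon=1/2$. The only $\varepsilon$-approximate solution has $j=k/2$ in every block.

All functions passed to the oracle are affine, so it can always choose its better point among the adjacent vertices of $\operatorname{conv}S$. The graph of this polytope is the product of $n/2$ cycles of length $k+1$. The distance from $x^0$ to the optimum is $nk/4=\sqrt{n\kappa/8}$. ∎

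Together with Theorem 6.1, this shows that Theorem 1.1(ii) is optimal in the worst case, up to logarithmic factors, when $R$ is polynomial in $n$ and $\kappa$. For sets that are not vertex sets, more calls are needed.

**Theorem 7.3** *Let $k\ge1$, $S=\{-k,\dots,k\}^n$, $f(x)=-\|x\|_2^2$, $x^0=0$, $\Delta=nk^2$ and $R=2$. Let $s=O(\log2k)$ be the least positive integer with $2^s>sk$.*

*(i) If $n\ge2s$, some oracle forces at least $nk^2/(2s)$ calls.*

*(ii) If $n\ge2k+2$, some oracle forces at least $nk^2/4$ calls.*

*Proof* The algorithm must reach a point of squared norm at least $nk^2/2$. Consider a call at a point $y$ of smaller squared norm. At least $n/2$ coordinates satisfy $|y_i|<k$; call them free.

In case (i), choose $s$ free coordinates. The subset sums of the corresponding entries of $y$ take at most $s(k-1)+1<2^s$ values, so two of them coincide. In case (ii), two free coordinates have the same absolute value.

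In either case there is a nonzero $v\in\{0,\pm1\}^n$, supported on free coordinates, with $v^Ty=0$. It satisfies $\|v\|_2^2\le s$ in case (i) and $\|v\|_2^2\le2$ in case (ii).

Both points $y\pm v$ lie in $S$. For every affine perturbation $g$ of $f$,

$$g(y+v)+g(y-v)=2g(y)-2\|v\|_2^2<2g(y).$$

So the oracle can return one of them, and its squared norm is $\|y\|_2^2+\|v\|_2^2$. Each call therefore raises the largest squared norm of a known point by at most $s$, respectively $2$. ∎

This set is a translate of the integer box with $u=2k\mathbf 1$, for which $\|u\|_2^2=4nk^2$. Hence Theorem 5.1(i) is optimal up to a constant factor when $R=2$ and $n\ge2k+2$. The same instances show that the extra term in Theorem 1.1(iii) can be reduced by at most a logarithmic factor.

## 8 Conclusions

Scaling by linear perturbations works on every finite set, because the perturbations only need to be positive on average along cycles. This gives a pseudopolynomial oracle bound for arbitrary functions on bounded integer sets. One Gaussian perturbation reduces the dependence on the accuracy from logarithmic to doubly logarithmic. On vertex sets in suitable coordinates, it also gives a bound that grows essentially as the square root of $\kappa$.

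Our lower bounds for randomized algorithms concern moderate accuracy. We do not know whether $\min\{K,\sqrt{KL}\}$ is optimal for large $L$, or whether a deterministic algorithm can reach the order $\sqrt{n\kappa}$ on vertex sets when $R$ is polynomially bounded.
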